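# The Worst-Case Gap of the Vector Ziv-Zakai Bound for Log-Concave Priors

Claude

*Autonomous unpublished manuscript*

***Abstract*—The vector Ziv-Zakai bound is routinely used in place of the minimum mean squared error (MMSE), although it comes with no guarantee of accuracy. This paper determines how loose it can be for log-concave priors on $\mathbb R^d$. In the high-noise regime, the largest possible ratio of the MMSE to the bound lies between $2d$ and $2d+8$, and it equals $2$ when $d=1$. For linear observations in Gaussian noise, the ratio is at most $2d+10$ at every noise level. The scalar bound behaves differently: without valley filling, it is superadditive for sums of independent variables with arbitrary densities, as the entropy power is.**

## I. Introduction

Consider a random vector $X\in\mathbb R^d$ with probability density function (pdf) $f$, an observation $Y$, and a vector $a\neq0$. The minimum mean squared error (MMSE) in estimating $a\cdot X$ is

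$$\mathrm{mmse}(a\cdot X|Y)=\mathbb E\big[(a\cdot X-\mathbb E[a\cdot X|Y])^2\big].$$

Summing over the coordinate directions gives the MMSE of $X$ itself. These quantities are rarely available in closed form, so lower bounds serve as benchmarks.

The Ziv-Zakai bound [1], [2], extended to vectors in [3], is among the most trusted of these. Two definitions are needed to state it. Throughout, $(X,Y)$ has a joint density $p(x,y)$ with respect to the product of Lebesgue measure and a $\sigma$-finite measure $\mathrm dy$.

**Definition 1.** *The* overlap *of a pdf $g$ with its translate by $\delta$ is*

$$\Omega_g(\delta)=\int\min\{g(x),g(x+\delta)\}\,\mathrm dx.$$

**Definition 2.** *Let $P_e[x,x+\delta]$ be the smallest error probability in testing $X=x$ against $X=x+\delta$ from $Y$, with prior probabilities proportional to $f(x)$ and $f(x+\delta)$. The* integrated error *is*

$$\Lambda(\delta)=\int P_e[x,x+\delta]\,(f(x)+f(x+\delta))\,\mathrm dx=\iint\min\{p(x,y),p(x+\delta,y)\}\,\mathrm dx\,\mathrm dy.\tag{1}$$

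**Theorem 1.** (Vector Ziv-Zakai Bound [3], [5].) *It holds that $\mathrm{mmse}(a\cdot X|Y)\ge\overline{\mathsf{LB}}_a(X|Y)\ge\mathsf{LB}_a(X|Y)$, where*

$$\overline{\mathsf{LB}}_a(X|Y)=\frac12\int_0^\infty\sup_{a\cdot\delta\ge h}\Lambda(\delta)\,h\,\mathrm dh,\qquad \mathsf{LB}_a(X|Y)=\frac12\int_0^\infty\sup_{a\cdot\delta=h}\Lambda(\delta)\,h\,\mathrm dh.\tag{2}$$

The first version includes valley filling and the second omits it. For $d=1$ and $a=1$ we drop the subscript and speak of the *scalar bound*. Our main goal is a converse to Theorem 1, that is, an upper bound on the MMSE in terms of (2).

*Notation.* We write $|\cdot|$ for the Euclidean norm, $u''$ for the Hessian of $u$, and $\preceq$ for the positive semidefinite order. The covariance matrix of $X$ is $\Sigma$.

### A. Priors and Noise Models Under Consideration

A pdf is *log-concave* if it equals $e^{-\psi}$ for a convex $\psi:\mathbb R^d\to(-\infty,\infty]$. Gaussian, Laplace and exponential priors are log-concave, as are uniform priors on convex bodies. We consider two settings.

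- *High-Noise Regime:* As in [4], the observation depends on a noise level $\eta$. For $\delta\ne0$, $P_e[x,x+\delta]$ is non-decreasing in $\eta$ and tends to the smaller prior probability as $\eta\to\infty$. Then $\Lambda\uparrow\Omega_f$. Increasing limits commute with suprema and integrals, so the two bounds converge to the expressions in (2) with $\Omega_f$ in place of $\Lambda$. We denote these limits by $\overline{\mathbb V}_a(X)$ and $\mathbb V_a(X)$. Their benchmark is $\mathsf{Var}(a\cdot X)$, the MMSE without data.

- *Linear Gaussian Model:* For an arbitrary matrix $H$ and $\eta>0$,
$$Y=HX+\sqrt\eta\,Z,\tag{3}$$
where $Z$ is a standard Gaussian vector independent of $X$.

### B. Goals and Contributions

Dytso, Cardone and Zieder [4] asked whether the Ziv-Zakai bound is tight and when it should be used. For $d=1$ they obtained

$$\mathbb V(X)=\frac14\iint\min\{f(x),f(y)\}\,|x-y|\,\mathrm dx\,\mathrm dy,\tag{4}$$

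and found that an exponential prior loses a factor of two. Jeong, Dytso and Cardone [5] treated vectors, proved tensorization and low-noise tightness, and characterized exact equality with the MMSE. These results do not limit the gap when equality fails. For uniform priors on convex bodies, a high-noise ratio of order at most $d^2$ can be deduced from the covariogram estimates in [6].

In Section II-A we find the worst high-noise ratio over log-concave priors up to an additive constant, and we extend the guarantee to every noise level in (3). Section II-B shows that product priors already lose a factor of order $d$. Section II-C proves an analogue of the entropy power inequality for (4), which shows that the scalar bound suffers no such loss.

One ingredient is borrowed from the recent proof of the logarithmic Brunn-Minkowski inequality [7], which was carried over to centered bodies in [8]. We reproduce that argument in Appendix C in the form that we need.

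## II. Main Results

### A. The Worst-Case Gap

The main result (proof in Appendix A) is the following.

**Theorem 2.** *Let $X$ have a log-concave pdf on $\mathbb R^d$, and let $a\neq0$.*

1. *In the high-noise regime,*
$$\mathsf{Var}(a\cdot X)\le(2d+8)\,\mathbb V_a(X).\tag{5}$$
*For $d=1$, the factor can be replaced by $2$.*

2. *In the model (3), for every $H$ and $\eta$,*
$$\mathrm{mmse}(a\cdot X|Y)\le a^T\big(\Sigma^{-1}+H^TH/\eta\big)^{-1}a\le(2d+10)\,\mathsf{LB}_a(X|Y).\tag{6}$$

3. *For every $d$, there are a log-concave $X$ and a vector $a$ with $\mathsf{Var}(a\cdot X)=2d\,\overline{\mathbb V}_a(X)$. Hence, neither factor can be lowered below $2d$, even with valley filling.*

In particular, the exponential example of [4] is a worst case among scalar log-concave priors. Summing over coordinates gives the same guarantees for the MMSE of the whole vector. We have not determined whether the best factor in (5) is exactly $2d$ when $d\ge2$.

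The next result (proof in Appendix D) identifies the priors for which the loss occurs. For $v\ne0$, let

$$S(v)=|v|\int_{v^\perp}\sup_t f(z+tv)\,\mathrm dz.$$

For smooth log-concave $f$, this equals $\frac12\int|v\cdot\nabla f|$. The link between this total variation and binary error probabilities was studied in [9].

**Theorem 3.** *For a log-concave prior in the model (3), let*

$$s_a=\inf_{a\cdot v=1}\Big\{S(v)+\frac{|Hv|}{\sqrt{2\pi\eta}}\Big\}.$$

*Then,*

$$\frac1{12s_a^2}\le\mathsf{LB}_a(X|Y)\le\overline{\mathsf{LB}}_a(X|Y)\le\frac2{s_a^2}.$$

The case $H=0$ covers the high-noise limits. There, the ratio of the variance to the bound equals $\mathsf{Var}(a\cdot X)\inf_{a\cdot v=1}S(v)^2$ up to universal constants.

### B. Examples

**Example 1.** Let $X_1,\dots,X_d$ be independent standard exponential variables, and let $\delta^\pm$ be the positive and negative parts of $\delta$. Then,

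$$\Omega_f(\delta)=\int_{x\ge\delta^-}e^{-\sum_ix_i-(\sum_i\delta_i)^+}\mathrm dx=e^{-\max\{\|\delta^+\|_1,\|\delta^-\|_1\}}.$$

Suppose that $a$ has nonnegative entries. The condition $a\cdot\delta\ge h$ forces $\|\delta^+\|_1\ge h/\|a\|_\infty$, with equality for a shift along one coordinate. Therefore,

$$\mathbb V_a(X)=\overline{\mathbb V}_a(X)=\tfrac12\|a\|_\infty^2,\qquad\mathsf{Var}(a\cdot X)=|a|^2.$$

For $a=\mathbf 1=(1,\dots,1)$ the ratio is $2d$. For the total MMSE of $(\mathbf 1\mathbf 1^T+\varepsilon I)X$, the ratio tends to $2d$ as $\varepsilon\downarrow0$.

A linear loss also occurs at each fixed noise level. If $H=I$, the MMSE of $\mathbf 1\cdot X$ is $d\cdot\mathrm{mmse}(X_1|Y_1)$, whereas $\Lambda\le\Omega_f$ gives $\overline{\mathsf{LB}}_{\mathbf 1}\le1/2$. $\square$

**Example 2.** Let $X$ be uniform on $[0,1]^d$. Since $\Omega_f(\delta)=\prod_i(1-|\delta_i|)^+\le e^{-\|\delta\|_1}$, we have

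$$\overline{\mathbb V}_a(X)\le\tfrac12\|a\|_\infty^2,\qquad\mathsf{Var}(a\cdot X)=\tfrac1{12}|a|^2.$$

Thus, the ratio is at least $d/12$ for every discrete cosine coefficient of $X$. Symmetry of a log-concave prior, which makes the scalar bound exact [4], does not prevent the loss. $\square$

### C. Comparison with the Scalar Bound

One may instead integrate out the nuisance parameters and apply the scalar bound to $a\cdot X$. Marginals of log-concave pdfs are log-concave [10], so at high noise this loses at most a factor of two. For independent components, the next theorem (proof in Appendix E) gives a guarantee without any shape assumption.

**Theorem 4.** *Let $(X_1,Y_1)$ and $(X_2,Y_2)$ be independent pairs with joint densities, where $X_1$ and $X_2$ are scalar. Then,*

$$\mathsf{LB}(X_1+X_2|Y_1,Y_2)\ge\mathsf{LB}(X_1|Y_1)+\mathsf{LB}(X_2|Y_2).$$

*In particular, for independent variables with arbitrary pdfs,*

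$$\mathbb V(X_1+X_2)\ge\mathbb V(X_1)+\mathbb V(X_2).\tag{7}$$

The high-noise limits of the Cramér-Rao and maximum entropy bounds are the inverse Fisher information and the entropy power. Both are superadditive [11], with equality only for Gaussian summands. Inequality (7) is their Ziv-Zakai counterpart. It is an equality for all symmetric unimodal summands with finite variance, because for them $\mathbb V=\mathsf{Var}$ [4].

By induction, the scalar bound for a sum of independent parameters retains the contributions of all $d$ summands. In Example 1, the vector bound retains exactly one.

## Appendix A
## Proof of Theorem 2

Part 3 is Example 1; for (6), take $H=0$ there. The other parts rest on two lemmas. We write $\mathbb V(f)$ for the right side of (4), so that $\mathbb V(f)=\frac12\int_0^\infty\Omega_f(h)h\,\mathrm dh$. We use Prékopa's theorem [10] that marginals of log-concave functions are log-concave. It implies that $\Omega_f$ is log-concave whenever $f$ is.

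**Lemma 1.** *A scalar $X$ with a log-concave pdf satisfies $\mathsf{Var}(X)\le2\mathbb V(X)$.*

This is closely related to the comparison of variances under rearrangement in [12].

*Proof.* Draw a point uniformly under the graph of $f$. Given its height $\lambda$, its abscissa $X$ is uniform on the interval $\{f>\lambda\}$. Let $W=w(\lambda)$ be the length of this interval and $M$ its midpoint. The height has pdf $w$, and $\Omega_f(h)=\int(w(\lambda)-h)^+\mathrm d\lambda$. Hence,

$$\int_0^\infty\Omega_f(h)\,\mathrm dh=\frac{\mathbb E[W]}2,\qquad\int_0^\infty\Omega_f(h)h\,\mathrm dh=\frac{\mathbb E[W^2]}6=2\mathbb V(X).$$

Log-concavity and $\Omega_f(0)=1$ give $\Omega_f(h+h')\le\Omega_f(h)\Omega_f(h')$ for $h,h'\ge0$. Integrating yields $\mathbb E[W^2]/6\le\mathbb E[W]^2/4$, that is, $\mathsf{Var}(W)\le\mathbb E[W^2]/3$.

The intervals are nested, so independent copies satisfy $|M-M'|\le|W-W'|/2$. Consequently,

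$$\mathsf{Var}(X)=\frac{\mathbb E[W^2]}{12}+\mathsf{Var}(M)\le\frac{\mathbb E[W^2]}{12}+\frac{\mathsf{Var}(W)}4\le\frac{\mathbb E[W^2]}6.\qquad\square$$

**Lemma 2.** *If $X=(X_1,X')$ has a log-concave pdf on $\mathbb R^n$, then*

$$\mathrm{mmse}(X_1|X')\ge\frac1{(n+4)(\Sigma^{-1})_{11}}.$$

Lemma 2 is proved in Appendix B. We claim that every log-concave pdf $f$ on $\mathbb R^n$ with covariance $\Sigma$ satisfies

$$\frac12\int_0^\infty\Omega_f(hv)\,h\,\mathrm dh\ge\frac1{2(n+4)\,v^T\Sigma^{-1}v},\qquad v\ne0.\tag{8}$$

Both sides are invariant under invertible linear maps, so we may take $v=e_1$. The left side is then $\mathbb E[\mathbb V(f_{X_1|X'})]$. By Lemma 1 it is at least $\frac12\mathrm{mmse}(X_1|X')$, and Lemma 2 gives (8).

To obtain (5), choose $\delta=hv$ with $v=\Sigma a/(a^T\Sigma a)$. The improvement for $d=1$ is Lemma 1.

In the model (3), we integrate out in (1) the noise components orthogonal to $Hv$. With $\phi$ the standard scalar Gaussian pdf, this gives

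$$\Lambda(hv)=\Omega_{f\otimes\phi}\big(hv,\ h|Hv|/\sqrt\eta\big).\tag{9}$$

Let $\Sigma_\eta=(\Sigma^{-1}+H^TH/\eta)^{-1}$. Applying (8) in dimension $d+1$, we obtain

$$\mathsf{LB}_a(X|Y)\ge\frac1{2(d+5)\,v^T\Sigma_\eta^{-1}v}\qquad\text{whenever }a\cdot v=1.$$

The choice $v=\Sigma_\eta a/(a^T\Sigma_\eta a)$ gives the second inequality in (6). The first holds because $\Sigma_\eta$ is the error covariance of the best affine estimator. This proves Theorem 2.

## Appendix B
## Proof of Lemma 2

### A. Preliminaries

We may assume that $f=e^{-\psi}$, where $\psi$ is a maximum of finitely many affine functions. Indeed, after a change on a null set, a general $\psi$ is an increasing limit of such functions $\psi_j\ge c\|x\|_\infty-C$, with $c>0$. Under the normalized pdfs proportional to $e^{-\psi_j}$, dominated convergence applies to the covariance and to the risk of each bounded estimator. Bounded estimators are dense in $L^2$, so the inequality passes to the limit.

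Assume also that $\mathbb E[X]=0$, and define

$$\xi=\psi-\mathbb E[\psi(X)],\qquad\gamma=\Sigma^{-1}\mathbb E[X\xi],\qquad\omega=1+x\cdot\nabla\psi-\xi.$$

The following consequence of the method of [7] is proved in Appendix C.

**Lemma 3.** *In this setting, $\omega\ge1$ almost everywhere and, for every $v$,*

$$\mathbb E\Big[\frac{(v\cdot(\nabla\psi-\gamma))^2}{\omega}\Big]\le v^T\Sigma^{-1}v.$$

We also use two facts about a log-concave pdf $f$ on $\mathbb R^n$ [13, Theorems 2.3 and 2.9]. First, $\mathsf{Var}(\log f(X))\le n$. Second, $\alpha\mapsto\alpha^n\int f^\alpha$ is log-concave on $(0,\infty)$.

Put $q=(\Sigma^{-1})_{11}$. The first fact gives

$$\gamma_1^2\le q\,\gamma^T\Sigma\gamma\le q\,\mathsf{Var}(\xi)\le qn.\tag{10}$$

Let $\mathbb E'$ denote expectation given $X'$. Apply the second fact to the scalar conditional pdf at $\alpha=1,\,1-\lambda,\,1-2\lambda$. This gives

$$\frac{\mathbb E'[e^{2\lambda\xi}]}{\mathbb E'[e^{\lambda\xi}]^2}\le\frac{(1-\lambda)^2}{1-2\lambda},\qquad0<\lambda<\tfrac12.\tag{11}$$

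### B. A Tilted Residual

We test Lemma 3 against an exponentially weighted estimation error. The weight is chosen to absorb the term $-\xi$ in $\omega$. Let

$$D=n+\tfrac92,\qquad\theta=\frac1{2D},\qquad\beta=1-2\theta,\qquad g=e^{\theta\xi},$$

and define

$$\widetilde m(X')=\frac{\mathbb E'[X_1g^2]}{\mathbb E'[g^2]},\qquad r=x_1-\widetilde m(x'),\qquad k=rg.$$

By construction, $\mathbb E'[rg^2]=0$.

The function $\psi$ is Lipschitz and grows linearly. Hence, the conditional law proportional to $e^{-\beta\psi(\cdot,x')}$ has first absolute moment $O(1+|x'|)$. Under this law, $\widetilde m$ is the mean of $x_1$, and $\nabla\widetilde m$ is $-\beta$ times the covariance of $x_1$ and $\nabla_{x'}\psi$. Thus, $\widetilde m$ is locally Lipschitz, and it and its gradient grow at most linearly. This justifies the integrations by parts below.

*Correlation with the score.* We have $\mathbb E[k\,\partial_1\psi]=\mathbb E[\partial_1k]=\mathbb E[g]+\theta\,\mathbb E[k\,\partial_1\psi]$. Since $\mathbb E[g]\ge1$ by Jensen's inequality,

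$$\mathbb E[k\,\partial_1\psi]\ge\frac1{1-\theta}.\tag{12}$$

*Mean.* Since $\mathbb E'[kg]=0$, we have $\mathbb E'[k]=\mathbb E'[k(1-cg)]$ with $c=\mathbb E'[g]/\mathbb E'[g^2]$. By (11) with $\lambda=\theta$, $\mathbb E'[(1-cg)^2]\le\theta^2/(1-\theta)^2$. Therefore,

$$|\mathbb E[k]|\le\frac\theta{1-\theta}\sqrt{\mathbb E[k^2]}.\tag{13}$$

*Size of the residual.* The Cauchy-Schwarz inequality and (11) with $\lambda=2\theta$ give

$$(\widetilde m-\mathbb E'[X_1])^2\le\mathsf{Var}(X_1|X')\,\frac{\mathsf{Var}(g^2|X')}{\mathbb E'[g^2]^2}\le\frac{\mathsf{Var}(X_1|X')}{D(D-2)}.$$

Hence,

$$\mathbb E[r^2]\le\Big(1+\frac1{D(D-2)}\Big)\mathrm{mmse}(X_1|X').\tag{14}$$

*Weighted second moment.* The difference $x\cdot\nabla r-r$ depends only on $x'$, so $\mathbb E[g^2r\,X\cdot\nabla r]=\mathbb E[k^2]$. Integrating the divergence of $x\,r^2e^{-\beta\psi}$ then gives

$$\beta\,\mathbb E[k^2X\cdot\nabla\psi]=(n+2)\,\mathbb E[k^2].$$

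With $\Delta=\frac3{2(D-1)}$, we have $\frac{n+2}\beta+\frac32=D-\Delta$. Consequently,

$$\begin{aligned}\mathbb E[k^2(\omega+\tfrac12)]&=\mathbb E\big[r^2e^{\xi/D}(D-\Delta-\xi)\big]\\&\overset{(a)}\le De^{-\Delta/D}\,\mathbb E[r^2]\\&\overset{(b)}\le D\,\mathrm{mmse}(X_1|X'),\end{aligned}\tag{15}$$

where (a) uses $1-u\le e^{-u}$ with $u=(\Delta+\xi)/D$; and (b) uses (14) and $\Delta\ge1/(D-2)$, which holds since $D\ge4$.

### C. Conclusion

Combining these estimates, we arrive at

$$\begin{aligned}1&\overset{(c)}\le(1-\theta)\big(\mathbb E[k(\partial_1\psi-\gamma_1)]+\gamma_1\mathbb E[k]\big)\\&\overset{(d)}\le\sqrt q\,\Big((1-\theta)\sqrt{\mathbb E[k^2\omega]}+\theta\sqrt{n\,\mathbb E[k^2]}\Big)\\&\overset{(e)}\le\sqrt{q\,\big((1-\theta)^2+2n\theta^2\big)\,\mathbb E[k^2(\omega+\tfrac12)]}\\&\overset{(f)}\le\sqrt{q\,(1-\theta)D\,\mathrm{mmse}(X_1|X')},\end{aligned}$$

where (c) is (12); (d) uses the Cauchy-Schwarz inequality, Lemma 3, (10) and (13); (e) is the Cauchy-Schwarz inequality in $\mathbb R^2$; and (f) uses (15) and $(2n+1)\theta\le1$. Since $(1-\theta)D=n+4$, Lemma 2 follows.

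## Appendix C
## Proof of Lemma 3

Lemma 3 is a limiting case of the following smooth statement. Subsections A–C follow the argument of [7] with the evenness assumption removed, and we claim no originality for them.

**Lemma 4.** *Let $U=p_0+\sum_{i\ge1}p_i$ be a finite sum of smooth convex functions on $\mathbb R^m$ with bounded Hessians, with $U''\succeq cI$ for some $c>0$. Let $z$ have pdf $e^{-U}$, mean $\bar z$ and covariance $\Gamma$. Then, for all $w\in\mathbb R^m$ and real $b_i$,*

$$\sum_{i\ge1}\Big(2b_i\,\mathbb E\big[w\cdot\nabla p_i-p_i\,w^T\Gamma^{-1}(z-\bar z)\big]-b_i^2\,\mathbb E[(z-\bar z)\cdot\nabla p_i]\Big)\le w^T\Gamma^{-1}w.\tag{16}$$

In its proof we take $\bar z=0$ and sum over repeated tensor indices. Subscripts on $U$, $u$ and $\varphi$ denote derivatives. We set $\delta_i=\partial_i-U_i$, so that $\mathbb E[F\,\delta_iG]=-\mathbb E[G\,\partial_iF]$.

### A. Moment Coordinates

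We use the following known result [14, Theorem 1.1], [15, Proposition 3.1 and Remark 3.5]. Let $e^{-\rho}$ be a centered pdf on a ball, with $\rho$ smooth up to the boundary and $\rho''\succeq cI$. Then there is a smooth convex $\varphi$ on $\mathbb R^m$ whose gradient transports the pdf $e^{-\varphi}$ to $e^{-\rho}$, and

$$\log\det\varphi''=\rho(\nabla\varphi)-\varphi,\qquad0\prec\varphi''\preceq(4/c)I.\tag{17}$$

Apply this to the law of $z$ conditioned on $|z|<R$ and recentered. Translate $\varphi$ so that $\nabla\varphi(0)=0$.

The Legendre transform of $\varphi-\varphi(0)$ is nonnegative. Its value at $\nabla\varphi(y)$ is at most $y\cdot\nabla\varphi(y)$, so its mean under $e^{-\rho}$ is at most $m$. For large $R$, $e^{-\rho}$ is uniformly bounded below on the ball of radius $2$. By convexity, the transform is at most some $K$, independent of $R$, on the unit ball. Therefore,

$$|y|-K\le\varphi(y)-\varphi(0)\le2|y|^2/c.$$

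This bounds $\varphi(0)$ and provides an integrable majorant for $e^{-\varphi}$. It also makes (17) uniformly elliptic on compact sets. By the interior Evans-Krylov and Schauder estimates, a subsequence converges locally smoothly as $R\to\infty$.

The limit $\varphi$ satisfies (17) with $\rho=U$, and its gradient transports $e^{-\varphi}$ to $e^{-U}$. The gradient thus has dense range, so $\varphi$ is superlinear and $y\mapsto z=\nabla\varphi(y)$ is a diffeomorphism of $\mathbb R^m$.

Set $\tau(z)=\varphi''(y)$, so that $\partial_{y_k}=\tau_{kl}\partial_l$. The tensor $C_{ijk}=\tau_{kl}\partial_l\tau_{ij}=\varphi_{ijk}$ is symmetric. Let $L=\delta_i\tau_{ij}\partial_j$. Differentiating (17) once and twice in $y$ gives

$$\delta_i\tau_{ij}=-z_j,\qquad L\tau=Q+\tau U''\tau-\tau,\tag{18}$$

where $Q_{ij}=\mathrm{tr}(\tau^{-1}C_i\tau^{-1}C_j)$ and $C_i=(C_{ijk})_{j,k}$. The first identity, which says that $\tau$ is a Stein kernel [16], yields $Lu=\mathrm{tr}(\tau u'')-z\cdot\nabla u$.

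### B. The Tensor Estimate

For smooth compactly supported $u$, define

$$A=\tau u'',\quad M=\tau u''\tau,\quad N=u''\tau u'',\quad W_j=\delta_iM_{ij},\quad B_{jk}=\partial_kW_j,\quad\zeta_u=\delta_jW_j.$$

Expanding with (18) gives $W=\tau\nabla(Lu+u)$, and hence $\zeta_u=L(L+1)u$. Let $\mathcal R=\mathbb E\,\mathrm{tr}(U''M\tau^{-1}M)$. We claim that

$$\mathcal R\le\mathbb E\,\mathrm{tr}(B^2)\le\mathbb E[(\zeta_u-w\cdot\nabla U)^2].\tag{19}$$

Since $\partial_k\delta_i=\delta_i\partial_k-U_{ik}$, integration by parts gives

$$\mathbb E[(\zeta_u-w\cdot\nabla U)^2]=\mathbb E\,\mathrm{tr}(B^2)+\mathbb E[(W+w)^TU''(W+w)].$$

This proves the second inequality. The same commutation rule and (18) give, respectively,

$$\begin{aligned}-\mathbb E\,\mathrm{tr}(AB)&=\mathbb E[\partial_iA_{kj}\,\partial_kM_{ij}]+\mathcal R,\\ \mathcal R-\mathbb E\,\mathrm{tr}(A^2)&=\mathbb E\,\mathrm{tr}((L\tau-Q)N)=-\mathbb E[C_{ijk}\partial_kN_{ij}+\mathrm{tr}(QN)].\end{aligned}$$

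The matrix $A\tau$ is symmetric. So is $B\tau$, which is the $y$-Hessian of $Lu+u$. Therefore $\mathrm{tr}((A+B)^2)\ge0$, and

$$\mathbb E\,\mathrm{tr}(B^2)\ge\mathcal R+\mathbb E[\Xi],\qquad\Xi=2\,\partial_iA_{kj}\,\partial_kM_{ij}-C_{ijk}\partial_kN_{ij}-\mathrm{tr}(QN).$$

The scalar $\Xi$ is invariant under the linear changes $z\mapsto Pz$, $\tau\mapsto P\tau P^T$. At a given point we may thus assume that $\tau=I$ and $u''=\mathrm{diag}(\lambda_i)$. For fixed $i,j,k$, write $T=u_{ijk}$ and $C=C_{ijk}$. Then,

$$\partial_iA_{kj}=T+\lambda_jC,\quad\partial_kM_{ij}=T+(\lambda_i+\lambda_j)C,\quad\partial_kN_{ij}=(\lambda_i+\lambda_j)T+\lambda_i\lambda_jC,$$

and $\mathrm{tr}(QN)=\sum_{i,j,k}\lambda_j^2C^2$. Substituting, and then symmetrizing in the indices, we obtain

$$\begin{aligned}\Xi&=\sum_{i,j,k}\big[2T^2+(\lambda_i+3\lambda_j)TC+(\lambda_i\lambda_j+\lambda_j^2)C^2\big]\\&=\sum_{i,j,k}\Big[2\Big(T+\frac{\lambda_i+\lambda_j+\lambda_k}3C\Big)^2+\frac{(\lambda_i-\lambda_j)^2}6C^2\Big]\ge0.\end{aligned}$$

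This proves (19).

### C. Density and Proof of Lemma 4

We show that any $G\in L^2(e^{-U})$ orthogonal to all $\zeta_u$ is affine. Such a $G$ solves the elliptic equation $L(L+1)G=0$ in distributions, so it is smooth. Hence, $\mathbb E\,\mathrm{tr}(\tau G''\tau u'')=0$ for all $u$.

Let $\chi$ be a cutoff equal to $1$ on $|z|\le R$ and $0$ on $|z|\ge2R$, with gradient $O(R^{-1})$ and Hessian $O(R^{-2})$. Put

$$I_R=\mathbb E[\chi^4\,\mathrm{tr}((\tau G'')^2)],\qquad J_R=\mathbb E[\chi^2\,\nabla G^T\tau\nabla G].$$

Take $u=\chi^4G$. Since $\tau$ is bounded, the Cauchy-Schwarz inequality gives

$$\sqrt{I_R}\le K\big(\sqrt{J_R}/R+R^{-2}\big),$$

with $K$ independent of $R$. For $F=\chi^2G^2/2$, (18) gives

$$\mathbb E\,\mathrm{tr}(\tau F'')=\mathbb E[z\cdot\nabla F]=\mathbb E[F(z\cdot\nabla U-m)]=o(R^2).$$

The last step uses $|z\cdot\nabla U|\le K(1+|z|^2)$ and dominated convergence. Expanding $F''$ yields

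$$J_R\le K\big(\sqrt{I_R}+\sqrt{J_R}/R+R^{-2}\big)+o(R^2).$$

It follows that $J_R=o(R^2)$ and $I_R\to0$. Thus, $G''=0$.

The function $\zeta_*=w\cdot\nabla U-w^T\Gamma^{-1}z$ is orthogonal to the affine functions, so it is an $L^2$ limit of functions $\zeta_u$. For each $i$,

$$2b_i\,\mathbb E[p_i\zeta_u]=2b_i\,\mathbb E\,\mathrm{tr}(p_i''M)\le b_i^2\,\mathbb E\,\mathrm{tr}(p_i''\tau)+\mathbb E\,\mathrm{tr}(p_i''M\tau^{-1}M).$$

By (18), $\mathbb E\,\mathrm{tr}(p_i''\tau)=\mathbb E[z\cdot\nabla p_i]$. Sum over $i\ge1$, use $\sum_{i\ge1}p_i''\preceq U''$ and (19), and let $\zeta_u\to\zeta_*$. The right side of (19) tends to $w^T\Gamma^{-1}w$. Since $\mathbb E[p_i\,w\cdot\nabla U]=\mathbb E[w\cdot\nabla p_i]$, this proves (16).

### D. Passage to the Epigraph

Write $\psi=\max_i\ell_i$ with distinct affine functions $\ell_i$, and let $\mathcal P_i=\{\psi=\ell_i\}$. Almost everywhere on $\mathcal P_i$, $\omega$ equals the constant

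$$\omega_i=1+\mathbb E[\psi]-\ell_i(0).$$

This is at least $1$ because $\ell_i(0)=\mathbb E[\ell_i]\le\mathbb E[\psi]$.

For $z=(x,s)\in\mathbb R^{n+1}$ and $\kappa\ge2$, apply Lemma 4 with

$$p_0=s+\varepsilon|z|^2+\text{const},\qquad p_i=\kappa\varepsilon\log\big(1+e^{(\ell_i(x)-s)/\varepsilon}\big).$$

Without the normalizing constant, $e^{-U}$ is bounded by $e^{-\psi(x)-|s-\psi(x)|}$, which has all moments. Letting $\varepsilon\downarrow0$, we find that (16) holds for

$$p_i=\kappa(\ell_i-s)^+,\qquad\nabla p_i=\kappa1_{\{\ell_i>s\}}(\nabla\ell_i,-1),$$

under the pdf proportional to $e^{-U_\kappa}$, where $U_\kappa=s+\sum_{i\ge1}p_i$.

As $\kappa\to\infty$, this pdf converges, with all moments, to $e^{-s}1_{\{s>\psi(x)\}}$. The limit is the law of $(X,\psi(X)+E)$, where $E$ is an independent standard exponential variable. Its mean is $(0,\mathbb E[\psi]+1)$. For $w=(v,\gamma\cdot v)$, its covariance satisfies $\Gamma(\Sigma^{-1}v,0)=w$. Hence, $w^T\Gamma^{-1}w=v^T\Sigma^{-1}v$.

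To find the limits of the other terms, substitute $s=\ell_i(x)-t/\kappa$ with $t>0$. Then,

$$U_\kappa\ge\psi+(\kappa-1)(\psi-\ell_i)+t/2,$$

and $U_\kappa\to\psi+t$ wherever $\ell_i$ is the unique maximum. By dominated convergence, every polynomial $F$ satisfies

$$\mathbb E[\kappa1_{\{\ell_i>s\}}F]\to\mathbb E[1_{\mathcal P_i}(X)F(X,\psi(X))],\qquad\mathbb E[p_iF]\to0.$$

In the limit, (16) becomes

$$\sum_i\Pr(X\in\mathcal P_i)\big(2b_i\,v\cdot(\nabla\ell_i-\gamma)-b_i^2\omega_i\big)\le v^T\Sigma^{-1}v.$$

Taking $b_i=v\cdot(\nabla\ell_i-\gamma)/\omega_i$ proves Lemma 3.

## Appendix D
## Proof of Theorem 3

Let $w(z,\lambda)$ be the length of the interval $\{t:f(z+tv)>\lambda\}$. For $h\ge0$,

$$\Omega_f(hv)=|v|\int_{v^\perp}\int_0^\infty(w(z,\lambda)-h)^+\,\mathrm d\lambda\,\mathrm dz.$$

This function of $h$ is convex, and its right derivative at $0$ is $-S(v)$. It is also log-concave. Hence,

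$$1-hS(v)\le\Omega_f(hv)\le e^{-hS(v)}.$$

The same bounds hold for the Gaussian factor in (9), with $|Hv|/\sqrt{2\pi\eta}$ in place of $S(v)$.

One minus the overlap is a total variation distance. For product measures, this distance lies between the maximum and the sum of the distances of the factors. With $s(v)=S(v)+|Hv|/\sqrt{2\pi\eta}$, we therefore have

$$1-hs(v)\le\Lambda(hv)\le e^{-hs(v)/2}.$$

Both suprema in (2) thus lie between $(1-hs_a)^+$ and $e^{-hs_a/2}$. Integrating against $h/2$ proves the theorem.

## Appendix E
## Proof of Theorem 4

By (1), $\mathsf{LB}(X|Y)=\mathbb E[\mathbb V(f_{X|Y})]$. The posterior of $X_1+X_2$ is the convolution of the two posteriors, so it suffices to prove (7).

Use (4) to define $\mathbb V$ on all nonnegative functions. A minimum of integrals is at least the integral of the minima, so

$$\mathbb V\Big(\int f_t\,\mathrm dt\Big)\ge\int\mathbb V(f_t)\,\mathrm dt.\tag{20}$$

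Equality holds for the decomposition $f=\int_0^\infty1_{\{f>t\}}\,\mathrm dt$.

Let $E,F\subset\mathbb R$ have finite positive measures $\alpha,\beta$. Let $q_E$ be the increasing map that sends Lebesgue measure on $(0,\alpha)$ to Lebesgue measure on $E$, and define $q_F$ likewise. By Tonelli's theorem,

$$2\mathbb V(1_E)=\iint_{s<s'}(q_E(s')-q_E(s))\,\mathrm ds\,\mathrm ds'=\int s(\alpha-s)\,\mathrm dq_E(s).\tag{21}$$

We use a continuous form of the symmetric chain decomposition of [17]; Sperner theory was applied to entropy inequalities for sums in [18]. Partition the rectangle $(0,\alpha)\times(0,\beta)$ into the hooks

$$\mathcal H_t=\{(s,t):s\le\alpha-t\}\cup\{(\alpha-t,u):u\ge t\},\qquad0<t<\min\{\alpha,\beta\}.$$

Area on the rectangle is the integral over $t$ of length on $\mathcal H_t$.

The map $(s,u)\mapsto q_E(s)+q_F(u)$ increases along each hook. It sends length on the two legs to Lebesgue measure on translated pieces of $E$ and $F$, which lie on opposite sides of $q_E(\alpha-t)+q_F(t)$. Let $G_t$ be the union of these two pieces. Then $G_t$ has measure $\alpha+\beta-2t$, and $1_E*1_F=\int1_{G_t}\,\mathrm dt$ almost everywhere.

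For almost every $t$, (21) applied to $G_t$ gives

$$2\mathbb V(1_{G_t})=\int_{s<\alpha-t}s\,(\alpha-s+\beta-2t)\,\mathrm dq_E(s)+\int_{u>t}(\alpha+u-2t)(\beta-u)\,\mathrm dq_F(u).$$

We integrate in $t$, using $\int_0^{\min\{b,c\}}(b+c-2t)\,\mathrm dt=bc$. Here $(b,c)=(\alpha-s,\beta)$ in the first term and $(b,c)=(\alpha,u)$ in the second. Together with (20) and (21), this yields

$$\mathbb V(1_E*1_F)\ge\int\mathbb V(1_{G_t})\,\mathrm dt=\beta\,\mathbb V(1_E)+\alpha\,\mathbb V(1_F).$$

Finally, let $f_1,f_2$ be the pdfs of $X_1,X_2$. Take $E=\{f_1>\lambda\}$ and $F=\{f_2>\lambda'\}$, and integrate over $\lambda,\lambda'>0$. The measures of each family of level sets integrate to one, so (20) gives $\mathbb V(f_1*f_2)\ge\mathbb V(f_1)+\mathbb V(f_2)$. This proves Theorem 4.
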